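\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[square]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assp}{Assumption}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hatmu}{\hat{\mu}}

\title{A Short Consistency Proof for Anytime Capacity Expansion\\
by Monte Carlo Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the guarantee of Abe, Komiyama, and Iwasaki for the upper
confidence tree (UCT) search in capacity expansion. Under a confidence bound
assumption, their theorem says that UCT reaches a near-optimal solution in $N$
rounds with probability $1-o(N^{-1})$, once $N$ passes an explicit threshold.
We prove it in a few lines, by applying the assumption once and noting that the
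best evaluated solution is at least as good as the average one. The proof has no
union bound and no analysis of visit counts. It gives failure probability at most
$N^{-2}$, and it removes the parameters of the tree from both the threshold and
the error. A second short proof covers the case where the assumption holds only
at one optimal child of the root.
\end{abstract}

\section{Introduction}

This paper studies why tree search finds a good allocation of extra seats in a
medical residency match. Once the capacities of the hospitals are fixed, the
deferred acceptance (DA) algorithm computes the stable matching that the
residents like best \citep{gs}. Deciding where a limited number of additional
seats should go is much harder: \citet{bobbio} showed that the decision problem
is NP-complete.

\citet{aki} arranged the possible expansions in a tree and searched it with UCT
\citep{ks}, calling DA once per round. Their main theorem (Theorem~5 there)
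concerns the $\Delta$-optimal subtree, which is formed by the paths from the root
that lose at most $\Delta$ on each edge. Their proof, the only one we know of,
works by elimination. It takes a union bound over rounds and nodes, limits the
visits to every node on the boundary of the subtree, and adds up these limits to
conclude that some round never leaves the subtree.

We show that these steps can be omitted. Every leaf whose value is within
$\Delta$ of the optimum belongs to the subtree, and the confidence bound at the
root already forces UCT to evaluate such a leaf. The averaging step is the
standard passage from cumulative to simple regret in the bandit literature
\citep[Section~3]{bms}. Recently, \citet[Eq.~(17)]{li} applied it to the best leaf
seen by a variant of UCT, starting from a regret bound with tree-dependent
constants. Our contribution is the observation that this step suffices for the
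theorem of \citet{aki}, under its own hypothesis and with a stronger conclusion.

\section{Problem Setup}

An expansion is a vector of nonnegative integers $(t_h)$, indexed by hospitals,
with $t_h\le b_h$ and $\sum_h t_h\le B$ for given limits $b_h$ and budget $B$. Its
cost is the sum of the ranks that the residents give to their hospitals when DA is
run with $t_h$ extra seats at each hospital $h$. A tree representation attaches an
expansion to each leaf of a tree. We orient values so that larger is better, for
example by negating the cost.

The analysis needs only the following data. Let $\mathcal{T}_{\mathrm{all}}$ be a
finite tree with root $r$ and at least one edge, and let $W$ be the largest number
of children of a node. Each leaf $l$ has a deterministic value
$v_l\in\mathbb{R}$. For a node $i$, write $v_i^*$ for the largest value of a leaf
at or below $i$, and put $v^*=v_r^*$. This covers the iterative, iterative
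priority, and batch trees of \citet{aki}, with any ordering of the hospitals.

\section{Method}

This section recalls the algorithm and then proves its guarantee. UCT runs for $N$
rounds and grows a search tree, which initially consists of $r$. For each node $i$
it keeps the number $N_i$ of visits and the mean $\hatmu_i$ of the rewards
received in those visits. Throughout, ``leaf'' means a leaf of
$\mathcal{T}_{\mathrm{all}}$. A round has four steps.

\medskip
\noindent\textbf{Selection:} Starting at $r$, repeatedly move from the current
node $i$ to a child $c$ that maximizes
\[
\mathrm{UCB}(c)=\hatmu_c+C_p\sqrt{\frac{\log N_i}{N_c}}.
\]
Here $C_p>0$, an unvisited child has UCB value $+\infty$, and ties are broken
arbitrarily. Stop at the first node $k$ that is a leaf or lies outside the search
tree.

\noindent\textbf{Development:} Put $k$ in the search tree.

\noindent\textbf{Simulation:} Draw a leaf $l$ at or below $k$ and evaluate $v_l$.

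\noindent\textbf{Backpropagation:} Record one visit with reward $v_l$ at each node
from $k$ to $r$, both included.

\paragraph{Marking exhausted nodes.}
\citet{aki} also mark a leaf once it has served as $k$, and mark an inner node
once all its children are marked. Marked nodes are skipped, and the search ends
early if $r$ is marked. Thus every leaf below a marked node has been evaluated.
Our results hold with or without this rule.

\subsection{Consistency from one confidence bound}

Write $\hatmu_{i,m}$ for the mean of the first $m$ rewards recorded at $i$, and
set
\[
U_{i,m,n}=\hatmu_{i,m}+C_p\sqrt{\frac{\log n}{m}}.
\]
The next assumption and definition are those of \citet{aki}.

\begin{assp}[Confidence bound at node $i$]\label{assp}
For positive integers $m$ and $n$,
\[
\Prob\left[U_{i,m,n}<v_i^*\right]\le 1/n^2 .
\]
\end{assp}

The event on the left is understood to include that $i$ is visited at least $m$
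times during the run. We thus assume nothing about visits that do not take place.

\begin{definition}[$\Delta$-optimal subtree]\label{def}
For $\Delta>0$, a node belongs to the $\Delta$-optimal subtree if
$v_i^*-v_c^*\le\Delta$ for every edge from a parent $i$ to a child $c$ on the path
from $r$ to that node. The number of such nodes is $S(\Delta)$.
\end{definition}

The subtree contains $r$ and an optimal child of $r$, so $S(\Delta)\ge2$. The
original theorem speaks of finding a node of the subtree. Since the root always
qualifies, the substantive claim, and the one its proof addresses, is that a whole
path down to a leaf stays in the subtree. We prove that claim, with $N^{-2}$ in
place of $o(N^{-1})$.

\begin{thm}\label{thm_main}
Suppose that Assumption~\ref{assp} holds at every node and that
\begin{equation}\label{eq_budget}
N>W S(\Delta)\,\frac{C_p^2\log N}{\Delta^2}.
\end{equation}
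Then, with probability at least $1-N^{-2}$, the best leaf that UCT evaluates in
$N$ rounds has value at least $v^*-\Delta$ and belongs to the $\Delta$-optimal
subtree.
\end{thm}

\begin{proof}
Let $l$ be the best evaluated leaf. If the search ends early, then $v_l=v^*$.
Otherwise the root has recorded $N$ rewards, each at most $v_l$. By
Assumption~\ref{assp} with $i=r$ and $m=n=N$, outside an event of probability at
most $N^{-2}$ we then have
\begin{equation}\label{eq_mean}
v_l\;\ge\;\hatmu_{r,N}\;\ge\;v^*-C_p\sqrt{\frac{\log N}{N}}\;\ge\;v^*-\Delta,
\end{equation}
where the last step uses Eq.~\eqref{eq_budget} and $WS(\Delta)\ge1$. In either
case, every edge $(i,c)$ on the path from $r$ to $l$ has $v_i^*\le v^*$ and
$v_c^*\ge v_l$, and so
\begin{equation}\label{eq_path}
v_i^*-v_c^*\;\le\;v^*-v_l\;\le\;\Delta .
\end{equation}
Hence $l$ belongs to the $\Delta$-optimal subtree.
\end{proof}

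\begin{remark}[Implication]\label{rem_imp}
The proof uses the assumption only at the root, and uses Eq.~\eqref{eq_budget}
only through $N\ge C_p^2\log N/\Delta^2$. The factor $WS(\Delta)$ can therefore be
dropped. The solution is within $\Delta$ of the optimum, whereas
\citet[Remark~2]{aki} obtain $D_T\Delta$ for a tree of depth $D_T$.
\end{remark}

\subsection{Consistency without a bound at the root}

Theorem~\ref{thm_main} completes the proof of the original result. However, UCT
never consults the UCB value of the root, so one may prefer to impose
Assumption~\ref{assp} only on the other nodes. This is a strictly weaker
hypothesis.\footnote{Let $r$ have two children, both leaves, with values $0$ and
$-g$, where $g>C_p\sqrt{2\log2}$. The assumption holds at both leaves, but
$U_{r,2,2}<0=v^*$.} The guarantee survives, and a single node is still enough.

\begin{thm}\label{thm_child}
Suppose that Assumption~\ref{assp} holds at one child $c$ of the root with
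$v_c^*=v^*$. Let $N\ge2$ and $L=C_p^2\log N/\Delta^2$. If $N>2WL$, and in
particular if Eq.~\eqref{eq_budget} holds, then the conclusion of
Theorem~\ref{thm_main} holds with probability at least
\[
1-\frac{4W^2\lceil L\rceil}{N^2}.
\]
\end{thm}

For fixed $W$, $C_p$, and $\Delta$, this is again $1-o(N^{-1})$.
Appendix~\ref{app_proof} gives the proof, and Appendix~\ref{app_comp} compares
both theorems with earlier analyses.

\section{Conclusion}

The consistency theorem for UCT in capacity expansion follows from one instance of
its hypothesis and the fact that a maximum is at least a mean. Like the original,
our results are conditional on Assumption~\ref{assp}. The short proof shows that
the tree representation matters to this guarantee only through that assumption. A
natural next step is to determine which representations and values of $C_p$
satisfy it in matching markets.

\appendix

\section{Proof of Theorem~\ref{thm_child}}\label{app_proof}

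We compare UCB values as in \citet{acf} and \citet{aki}, but in a single round.
Choosing that round by the pigeonhole principle is in the spirit of the analysis
of the most played arm by \citet[Section~4.2]{bms}.

\begin{proof}
We may assume $N>W$, since otherwise the bound is vacuous. Put $M=\lceil L\rceil$
and $K=\lfloor (N-1)/W\rfloor$. As $1\le M\le\max(1,2L)$, we have $N>WM$. Hence
\[
K\ge M\ge1\qquad\text{and}\qquad WK<N\le W(K+1)\le 2WK .
\]
Let $F$ be the event that every evaluated leaf has value less than $v^*-\Delta$.
By Eq.~\eqref{eq_path}, it suffices to bound $\Prob[F]$. On $F$ no optimal leaf is
evaluated, so $c$ is never marked and all $N$ rounds are played. Also, on $F$,
whenever a node $j$ is visited at least $m\ge M$ times and $n\le N$,
\begin{equation}\label{eq_low}
U_{j,m,n}\;<\;v^*-\Delta+C_p\sqrt{\frac{\log N}{M}}\;\le\;v^* .
\end{equation}

We claim that on $F$ we have $U_{c,m,K}<v^*$ for some $m\in\{1,\dots,M\}$. If $c$
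is visited at least $M$ times, Eq.~\eqref{eq_low} gives this with $m=M$. Suppose
that it is not. Since $N>WK$, some child $j$ of the root is selected for a
$(K+1)$-th time. Just before that selection, the root has $n$ visits with
$K\le n<N$, and $c$ has $m<M$ visits. Moreover $m\ge1$, because $j$ is selected
with a finite UCB value. Monotonicity of the logarithm, the selection rule, and
Eq.~\eqref{eq_low} give, in turn,
\[
U_{c,m,K}\;\le\;U_{c,m,n}\;\le\;U_{j,K,n}\;<\;v^* ,
\]
which proves the claim. Finally, $M$ and $K$ are deterministic and $v_c^*=v^*$, so
Assumption~\ref{assp} yields
\[
\Prob[F]\;\le\;\sum_{m=1}^{M}\Prob\left[U_{c,m,K}<v_c^*\right]
\;\le\;\frac{M}{K^2}\;\le\;\frac{4W^2M}{N^2}. \qedhere
\]
\end{proof}

\section{Comparison with Earlier Analyses}\label{app_comp}

Table~\ref{tbl} lists what each proof uses and delivers. The argument in Appendix~C
of \citet{aki} ends with a failure bound of order $N^{-1}$, which by itself falls
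short of the stated $o(N^{-1})$. On a fixed tree, the stated rate also follows from
eventually exhausting the tree (Proposition~4 there). Our bounds do not rely on
this: they hold at every admissible $N$, however many nodes the tree has.

\begin{table}[ht]
\centering
\small
\caption{The three proofs, with $L=C_p^2\log N/\Delta^2$ and $S=S(\Delta)$.}
\label{tbl}
\begin{tabular}{lcccc}
\toprule
& Nodes used & Rounds & Failure bound & Error\\
\midrule
\citet{aki} & $S$ & $N>WSL$ & $2W^2S^3/N$ & $D_T\Delta$\\
Theorem~\ref{thm_main}, Remark~\ref{rem_imp} & $1$ & $N\ge L$ & $1/N^2$ & $\Delta$\\
Theorem~\ref{thm_child} & $1$ & $N>2WL$ & $4W^2\lceil L\rceil/N^2$ & $\Delta$\\
\bottomrule
\end{tabular}
\end{table}

The original proof does not distinguish evaluating a leaf from adding it to the
search tree. Evaluation is what produces a solution, but Eq.~\eqref{eq_mean}
covers the second reading as well. Under the hypotheses of
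Theorem~\ref{thm_main}, let $N\ge2S$; for smaller $N$ the original failure bound
exceeds one. If the search ends early, every leaf has been added. Otherwise, on
the event of Eq.~\eqref{eq_mean}, the nonnegative losses $v^*-v_l$ of the $N$
rounds sum to at most $C_p\sqrt{N\log N}<N\Delta/\sqrt{WS}$. By
Eq.~\eqref{eq_path}, a round that leaves the $\Delta$-optimal subtree loses more
than $\Delta$. So fewer than $N/2$ rounds leave it if $W\ge2$, and none can if
$W=1$. At least $S$ rounds remain, and in each the node $k$ is a leaf or a newly
added inner node of the subtree. There are fewer than $S$ such inner nodes, so a
leaf of the subtree enters the search tree.

As \citet{aki} acknowledge, Assumption~\ref{assp} is strong. At the root it is a
high-probability bound on cumulative regret, which explains why the proof of
Theorem~\ref{thm_main} can be so short. In general the UCB values need not be
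valid upper bounds, and UCT without marking can take a number of rounds that is a
tower of exponentials in the depth \citep{cm,om}. \citet{li} dispense with such an
assumption by induction on the depth, at the price of constants that depend on the
whole tree. Their result does not give the threshold in Eq.~\eqref{eq_budget}.

\end{document}
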